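# Prior-Free Policies and Performance Bounds for Applicant Screening Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider applicant screening problems, where a decision maker faces $S$ applicants of unknown quality, may screen $N$ of them in each of $T$ periods, observes a binomial signal from each screening, and then admits at most $K$. Existing Lagrangian policies and bounds assume that the qualities are independent draws from a known prior. We treat the qualities as arbitrary fixed numbers. Our benchmark is the best adaptive policy that is told the list of qualities, though not who has which.

We show that a Lagrangian relaxation bounds this benchmark from above, up to an error of $O(\sqrt K\log^{3/2}S)$, whatever the horizon. We then give a policy that knows nothing about the qualities and, with the same screening capacity, comes within $O(K\min\{K,T\}^{-1/3}\log^{7/2}S)$ of the benchmark in expected total quality on every pool of applicants. The constants depend only on the number of trials in a signal. When $T\ge K$, the loss is thus at most $K^{2/3}$ up to logarithmic factors. For Bernoulli signals, we show that no policy can improve the exponent $2/3$ in the worst case, and that with only two screening periods the worst-case loss can be of order $K$.

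**Keywords:** dynamic selection, Lagrangian relaxations, top-$K$ selection, compound decisions, instance optimality

## 1. Introduction

A decision maker (DM) who fills positions from a large pool can test only a few applicants at a time, and must decide as results arrive whom to look at again. Brown and Smith (2020), BS hereafter, formulate this as a dynamic selection problem. They show that, with a fixed horizon and many items, a Lagrangian relaxation yields a nearly tight performance bound and a nearly optimal policy.

Both results require a prior, and the recommended policy depends on it. Yet the distribution of quality in the pool, and especially its upper tail, is one of the things that screening must discover. In this paper we ask whether a single policy can be nearly optimal for *every* pool. We compare the policy with the best procedure designed for the pool at hand, and we give it no extra screenings. We show that this is possible once the number of positions and the number of periods exceed a fixed power of $\log S$. For long horizons, we determine the worst-case loss up to logarithmic factors.

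There are three difficulties. First, a procedure designed for the pool can reason by elimination, so the applicants are dependent and weak duality fails. Second, the applicants worth admitting may be a vanishing fraction of the pool and may be recognizable only after many screenings, so a uniform pilot study may miss them. Third, rewards are never observed: learning the value of a screening rule can require screenings that no optimal rule would make.

### 1.1. Literature Review

Our paper draws on three streams of literature. The first concerns Lagrangian relaxations with a known model. Guha and Munagala (2007) use such a relaxation for budgeted learning. Hu and Frazier (2017) and BS prove asymptotic optimality for fixed horizons. Zhang and Frazier (2021) and Yan et al. (2025) sharpen the rate under additional conditions. We take the relaxation, and the idea of mixing policies at an optimal price, from BS. Our bound also follows the pattern of their information relaxation argument (see also Brown et al. 2010), with item-specific value functions accounting for the gain from each signal.

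The second stream is pure exploration in bandit problems. Our objective corresponds to the aggregate regret of Zhou et al. (2014). For this objective, J. Chen et al. (2017) give instance-dependent sample complexity bounds, with a lower bound for particular instances. For exact identification, Simchowitz et al. (2017), L. Chen et al. (2017) and Yao et al. (2026) obtain instance-specific results up to constant or logarithmic factors in the number of samples. Carpentier and Locatelli (2016) and Degenne (2023) show that adapting to the instance has an unavoidable cost in fixed-budget identification. We are not aware of an earlier top-$K$ policy that matches every competitor on every instance, with the same budget, up to a vanishing loss per selected item.

The third stream is compound decision theory (Robbins 1951), from which we take our benchmark. Valiant and Valiant (2016) use the same kind of benchmark for learning distributions. When the observations are given in advance, Hannan and Robbins (1955) and Han and Niles-Weed (2024) show that rules treating items separately nearly attain this benchmark. The latter paper bounds the gap by $O(\sqrt S)$, with a constant that depends on the family of observation laws. We need a bound that allows adaptive observation, is uniform in the number of observations per item, and scales with $K$ rather than $S$. Adusumilli et al. (2026) study empirical Bayes estimation with data from adaptive experiments, whereas our concern is the choice of experiments.

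### 1.2. Contributions and Outline

For binomial signals and a constant screening capacity, we provide:

(i) a Lagrangian performance bound that holds for every pool, with an error that does not depend on the horizon;

(ii) a prior-free policy, computed by linear programming, whose loss per position is $O(\min\{K,T\}^{-1/3}\log^{7/2}S)$ on every pool; and

(iii) examples with Bernoulli signals showing that the exponent of $K$ is optimal and that some dependence on $T$ is necessary.

The main result is (ii). We define the problem in §2 and develop the bound in §3. We describe the policy in §4 and analyze it in §5. The lower bounds are in §6. Longer proofs are in the appendices.

## 2. The Applicant Screening Problem

### 2.1. General Model

There are $S\ge2$ applicants with qualities $q=(q_1,\dots,q_S)\in[0,1]^S$. We call $q$ the *pool*. In each of $T\ge1$ periods, the DM screens at most $N\ge1$ distinct applicants. Each screening of applicant $s$ yields an independent binomial signal with $r$ trials and success probability $q_s$. After the last period, the DM admits at most $K$ applicants, where $1\le K\le S$. We write $B=NT$ for the screening budget. This is the screening model of BS with the prior removed; their horizon is our $T+1$.

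A policy $\pi$ may randomize and may use all past signals. Let $V^\pi(q)$ be the expected total quality of the applicants it admits. Throughout,
$$\ell=\lceil 40\ln(2S)\rceil ,$$
and the constants in $O(\cdot)$ depend only on $r$.

### 2.2. The Benchmark

Let $q_\sigma$ be a uniformly random permutation of $q$, and define
$$V^*(q)=\max_\pi\ \mathbb E\big[V^\pi(q_\sigma)\big].\tag{1}$$
The maximizing policy may depend on $q$ and faces no computational limits. Every policy that treats the applicants' labels symmetrically earns at most $V^*(q)$, however it has been tuned. Moreover, if $q$ is random with an exchangeable distribution, then
$$\mathbb E[V^\pi(q)]\le \mathbb E[V^*(q)]\quad\text{for every }\pi. \tag{2}$$

## 3. Lagrangian Relaxations

### 3.1. The Lagrangian of a Pool

A *rule* $\psi$ is a randomized procedure for one applicant. Using only that applicant's signals, it stops after $\tau\le T$ screenings (possibly none) and accepts ($a=1$) or rejects ($a=0$). If $\psi$ is applied to every applicant, the expected reward, number of acceptances and number of screenings are
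$$R(\psi)=\sum_s q_s\mathbb P_{q_s}(a=1),\qquad A(\psi)=\sum_s \mathbb P_{q_s}(a=1),\qquad C(\psi)=\sum_s\mathbb E_{q_s}[\tau].$$
Write $H_\lambda=R-\lambda A$. Rules can be mixed, so linear programming (LP) duality gives
$$L(q):=\max_\psi\{R(\psi):A(\psi)\le K,\ C(\psi)\le B\}
=\min_{\lambda\in[0,1],\,c\ge0}\Big\{\lambda K+cB+\max_\psi\big(H_\lambda(\psi)-cC(\psi)\big)\Big\}.\tag{3}$$
This is the Lagrangian bound of BS when the prior is the empirical distribution of $q$ and all screening periods share one multiplier $c$.

### 3.2. The Performance Bound

Weak duality need not hold for (1). For example, let $q=(0,1)$ and $N=T=K=1$. One screening identifies both applicants, so $V^*(q)=1$. Taking $\lambda=1/2$ and $c=1/4$ in (3) shows that $L(q)\le3/4$. Our first result says that such reasoning by elimination is never worth much.

**Proposition 1** (Approximate weak duality). *For all $S,N,T,K$ and every pool $q$,*
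$$V^*(q)\le L(q)+O(\ell^{3/2}\sqrt K).$$

*Proof.* See Appendix A. ∎

The proof balances two effects. Elimination provides $O(n\ell)$ units of information in total about the first $n$ signals of all the applicants. Meanwhile, an applicant who is still undecided after $n$ signals has quality within $O(\sqrt{\ell/n})$ of $\lambda$. The information grows with $n$ at the rate at which the squared stakes shrink.

## 4. A Prior-Free Lagrangian Policy

The policy searches for the admission price $\lambda$. At each trial price it runs pilots and solves a conservative estimate of the Lagrangian problem. It then mixes two of the resulting rules. Exploring first and then solving an estimated LP is a familiar scheme (e.g., Besbes and Zeevi 2012). What is specific to our problem is the design of the pilots.

Set
$$\eta=\min\{K,T\}^{-1/3},\qquad \varepsilon=\beta\ell^{7/2}\eta,$$
where $\beta\ge1$ is a sufficiently large constant depending only on $r$. If $\varepsilon>1/2$, every policy meets our guarantee, so we assume $\varepsilon\le1/2$. Let $M+1$ be the largest power of two not exceeding $\min\{\eta^{-2},\eta^2B\}$. We will often use
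$$\eta^{-2}\le\eta\min\{K,T\},\qquad \sqrt{K/\eta}\le\eta K,\qquad (M+1)^{3/2}\le\eta B.\tag{4}$$

To *run a rule at rate $p$*, we include each applicant independently with probability $p$ and apply the rule to those included. Each run uses new screenings and ignores the signals from earlier runs. Applicants are processed $N$ at a time, and one who finishes is replaced in the next period by one who is waiting.

### 4.1. Regular Rules

Let $Y_m$ be the fraction of successful trials in an applicant's first $m$ screenings, with $Y_0=0$. Let $Y'_m$ be the fraction in screenings $m+1,\dots,2m+1$. We call $(m,Y_m)$ the *state* and $m$ its *depth*. Put
$$\delta_m=\sqrt{\ell/(m+1)} .$$
Given $\lambda$, a state $(m,y)$ is *high* if $y>\lambda+2\delta_m$, *low* if $y<\lambda-2\delta_m$, and *open* otherwise. The initial state is open. The *score* $\xi_m$ is $Y'_m-\lambda$ clipped to $[-6\delta_m,6\delta_m]$. A rule is *regular* if it screens only in open states of depth less than $M$.

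Because $Y_m$ is a sufficient statistic, the quantities
$$z(m,y)=\mathbb P(\tau>m\mid Y_m=y),\qquad u(m,y)=\mathbb P(\tau=m,\ a=1\mid Y_m=y)$$
do not depend on the applicant's quality. They are nonnegative and satisfy the known linear constraints
$$z(0,0)+u(0,0)\le1,\qquad z(m,y)+u(m,y)\le\mathbb E[z(m-1,Y_{m-1})\mid Y_m=y].\tag{5}$$
Conversely, any nonnegative solution of (5) with $z(M,\cdot)=0$ comes from a rule. This rule screens and accepts with probabilities equal to $z$ and $u$ divided by the right side of (5).

### 4.2. Pilot Runs

At the outset, the policy screens $\lceil\eta^{-2}\rceil$ applicants drawn uniformly with replacement, one per period. Let $\underline q$ be their success fraction minus $\eta\sqrt\ell$.

Now fix a trial price $\lambda$. The *checkpoints* are the depths $n=0,1,3,7,\dots,(M-1)/2$. Write $n^+=2n+1$ and $w_n=\sqrt{(n+1)\ell}$. The pilots estimate
$$g_n(y)=\sum_s\mathbb P_{q_s}(Y_{n^+}=y),\qquad h_n(y)=\sum_s\mathbb P_{q_s}(Y_{n^+}=y)\,\mathbb E_{q_s}[\xi_{n^+}].$$

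They do so with a *capped rule*, which stops only at checkpoints and is built one checkpoint at a time. Let $\phi_n(y)$ be the probability that this rule continues past checkpoint $n$, given $Y_n=y$. Let
$$\Phi_n(y)=\mathbb E[\phi_n(Y_n)\mid Y_{n^+}=y]$$
be the probability of the same event given $Y_{n^+}=y$. Let $W_n$ be the set of values $y$ of $Y_{n^+}$ with $|y-\lambda|\le6\delta_{n^+}$ and $\Phi_n(y)>0$. Note that $|W_n|=O(w_n)$.

Start with $\phi_0=\min\{1,B/S\}$. For each checkpoint $n$ in turn:

(i) Run the capped rule at rate $p_n=\eta/w_n$ as far as checkpoint $n$. Screen everyone who continues past it to depth $2n^++1$. For $y\in W_n$, let $X(y)$ count these applicants with $Y_{n^+}=y$, and let $Z(y)$ be the sum of their scores $\xi_{n^+}$.

(ii) With $e(y)=\sqrt{\ell(2X(y)+3\ell)}+\ell$, form the confidence bounds
$$\underline g_n=\frac{\max\{X-e,0\}}{p_n\Phi_n},\qquad \bar g_n=\frac{X+e}{p_n\Phi_n},\qquad \underline h_n=\frac{Z-6\delta_{n^+}e}{p_n\Phi_n}.$$

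(iii) Set $\phi_{n^+}(y)=0$ for $y\notin W_n$. For $y\in W_n$, reading $B/0$ as $\infty$, set
$$\phi_{n^+}(y)=\min\Big\{\Phi_n(y),\ \frac{B}{(n^++1)\,\underline g_n(y)}\Big\}.\tag{6}$$
The capped rule continues from $(n^+,y)$ with probability $\phi_{n^+}(y)/\Phi_n(y)$.

The cap (6) thins a crowded state only as much as the budget would force any rule to thin it. It leaves rare states alone. The idea resembles population control in rare-event simulation (Aldous and Vazirani 1994, Prellberg and Krawczyk 2004).

### 4.3. A Linear Programming Formulation

A regular rule is *covered* if $z(n,\cdot)\le\phi_n$ at every checkpoint. For such a rule, define
$$\alpha_n(y)=\mathbb P(n<\tau\le n^+,\ a=1\mid Y_{n^+}=y),\qquad \gamma_n(y)=\sum_{m=n}^{n^+-1}\mathbb P(\tau>m\mid Y_{n^+}=y).$$
These are known linear functions of $(z,u)$, and they satisfy $\alpha_n\le\Phi_n$ and $\gamma_n\le(n+1)\Phi_n$. Our conservative estimates of $H_\lambda$ and $C$ are
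$$\underline H=S\,u(0,0)(\underline q-\lambda)+\sum_n\sum_{y\in W_n}\alpha_n(y)\underline h_n(y),\qquad \bar C=\sum_n\sum_{y\in W_n}\gamma_n(y)\bar g_n(y).$$
Let $\psi_\lambda$ solve the LP
$$\max\{\underline H(\psi):\ \psi\text{ covered},\ \bar C(\psi)\le B\}.\tag{7}$$
Run $\psi_\lambda$ at rate $\eta$, without admitting anyone. Let $\hat A_\lambda$ be the number it accepts, divided by $\eta$.

### 4.4. The Policy

Carry out §§4.2–4.3 with $\lambda=0$. If $\hat A_0\le K$, set $\tilde\psi=\psi_0$.

Otherwise, let $\psi_1$ reject everyone without screening, so that $\hat A_1=0$. Bisect on $[0,1]$, carrying out §§4.2–4.3 at each midpoint, until
$$\hat A_{\lambda^-}>K\ge\hat A_{\lambda^+}\qquad\text{and}\qquad 0<\lambda^+-\lambda^-\le\eta .$$
This does not require $\hat A_\lambda$ to be monotone. Let $\tilde\psi$ be the mixture of $\psi_{\lambda^-}$ and $\psi_{\lambda^+}$ under which the average of $\hat A$ equals $K$.

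The *prior-free Lagrangian policy* $\hat\pi$ concludes by running $\tilde\psi$ at rate $1-\varepsilon$ and admitting those accepted in this run. If it runs out of periods, or if more than $K$ are accepted, it admits no one. The policy is therefore always feasible. It solves $O(\log S)$ LPs, each with $O(K^{4/3})$ variables and constraints.

## 5. Analysis of the Prior-Free Lagrangian Policy

**Proposition 2.** *For all $S,N,T,K$ and every pool $q$,*
$$V^{\hat\pi}(q)\ge L(q)-O(\ell^{7/2}\eta K).$$

*Proof.* See Appendix B. ∎

The key observation is that the capped rule reaches each checkpoint state at least as often as *every* regular rule that respects the budget. One pilot therefore evaluates all of these rules at once. There are about $\sqrt n$ relevant states at depth $n$, and this inflates the estimation error by a factor of about $\sqrt n$. The stakes at that depth are about $1/\sqrt n$, so the two factors cancel.

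Combining Propositions 1 and 2 gives our main result.

**Theorem 1** (Performance guarantees). *There is a constant $\beta_r$, depending only on the number of trials $r$, such that for all $S,N,T,K$ and every pool $q\in[0,1]^S$,*
$$V^*(q)-V^{\hat\pi}(q)\ \le\ \beta_r\,\frac{K\,\ln^{7/2}S}{\min\{K,T\}^{1/3}}.\tag{8}$$
*In particular, if $T\ge K$, the gap is at most $\beta_rK^{2/3}\ln^{7/2}S$.*

*Proof.* Add the two propositions, and use $\sqrt K\le\eta K$ and $\ell=O(\ln S)$. ∎

**Corollary 1** (Asymptotic optimality). *Fix $r$ and consider a sequence of problems with $\min\{K,T\}/\ln^{21/2}S\to\infty$. Then $V^{\hat\pi}(q)\ge V^*(q)-o(K)$, uniformly over pools. Moreover, the expected reward of $\hat\pi$ is within $o(K)$ of the Bayes-optimal value, uniformly over exchangeable priors.*

*Proof.* The first claim follows from (8). For the second, take expectations in (8) and apply (2). ∎

The corollary covers the identical independent beta priors in the examples of BS, as well as hierarchical priors under which applicants are correlated. It allows $K/S\to0$ and places no upper limit on the horizon. It also covers one-at-a-time screening ($N=1$), the standard fixed-budget setting for top-$K$ selection.

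## 6. Limits on Prior-Free Policies

With a known prior and a fixed horizon, BS obtain a gap that grows with the square root of the number of items selected. One might hope for the same rate in (8). The next result rules this out.

**Theorem 2** (Lower bounds). *Let $r=1$. There are constants $\rho\in(0,1)$ and $c_0>0$ such that the following hold.*

(i) *If $N=1$, $S=T$, $K=\lfloor\rho T\rfloor$ and $T$ is large, then for every policy $\pi$ there is a pool $q$ with $V^*(q)-V^\pi(q)\ge c_0K^{2/3}$.*

(ii) *If $T=2$, $S=3N$, $K=3N/4$ and $N$ is a large multiple of four, then for every policy $\pi$ there is a pool $q$ with $V^*(q)-V^\pi(q)\ge c_0K$.*

*Proof.* See Appendix C. ∎

Thus, for Bernoulli signals, the optimal worst-case loss over problems with $T\ge K$ is $K^{2/3}$, up to a power of $\log S$.

Part (i) rests on ties, whose importance in this problem BS emphasize. We construct a prior under which screening exactly breaks even in three states. The two constraints in (3) fix only two of the three screening probabilities. The best choice of the third depends on the fourth moment of the prior. To learn this moment the DM must screen applicants a fourth time, and every such screening is strictly wasteful.

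## 7. Conclusions

For applicant screening with many positions and many periods, the Lagrangian approach does not need a prior. The Lagrangian of the pool determines what the best tailored procedure can achieve, up to a lower-order term, and a single policy achieves it on every pool.

Several questions remain. We have not shown that the factor $T^{-1/3}$ in (8) is sharp when $T<K$. The logarithmic factors and constants are not optimized, and the policy would need tuning before practical use. Our proofs also rely on a constant screening capacity and on the one-dimensional sufficient statistic of binomial signals.

## A. Proofs for §3: Lagrangian Relaxations

### A.1. Typical Signals

We use the notation of §4.1. Call the signals of applicant $s$ *typical* if both $Y_m$ and $Y'_m$ are within $\delta_m$ of $q_s$ for every $m\le S$. By Hoeffding's inequality, this fails with probability at most $4(S+1)e^{-\ell}\le(2S)^{-38}$. Atypical signals therefore contribute less than $1$ to each of the sums over applicants below.

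Suppose the signals are typical. Since $3\delta_m\le5\delta_{2m+1}$, we have:

- **(F1)** If the state at depth $m$ is open, then $|q_s-\lambda|\le3\delta_m$. For $m\le m'\le\min\{2m+1,S\}$, both $Y_{m'}$ and $Y'_{m'}$ are then within $6\delta_{m'}$ of $\lambda$. In particular, $\xi_{m'}=Y'_{m'}-\lambda$.
- **(F2)** If the first state that is not open has depth $m$, then $q_s<\lambda$ when that state is low, and $\delta_m\le q_s-\lambda\le5\delta_m$ when it is high.

### A.2. The Information Gained by Elimination

Arrange the potential signals in a table with $S$ rows and $\max\{T,2S+1\}$ columns. Entry $(s,i)$ lists the $r$ trial outcomes of the $i$th screening of applicant $s$. Let $P$ be the law of the table when the pool is $q_\sigma$. Let $Q$ be its law when the qualities are drawn independently from the empirical distribution of $q$.

Suppose all entries are read one at a time, each row from left to right, with the next row determined by what has been read. Let $D_{s,i}$ be the Kullback–Leibler divergence of the conditional law of entry $(s,i)$ under $P$ from its conditional law under $Q$, given everything read before it.

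**Lemma 1.** *For any such reading order and any $n\le2S+1$, we have $\mathbb E_P\sum_s\sum_{i\le n}D_{s,i}\le rn\ell$. Consequently,*
$$\mathbb E_P\sum_s\sum_{i\le2S+1}D_{s,i}/i\ \le\ r\ell^2.\tag{9}$$

*Proof.* Let $\mathcal H$ be the histogram of the $S$ values of $Y_n$. By convexity of the divergence, conditioning $P$ on $\mathcal H$ as well can only increase $\mathbb E_PD_{s,i}$.

Given $\mathcal H$ and the entries read so far, the first $n$ columns are uniformly distributed under $P$ over the arrays consistent with this information. To see this, note that two such arrays agree on every row that has been read beyond column $n$. They therefore differ by a permutation of the remaining rows and by permutations of the trials within the first $n$ entries of those rows. The law $P$ is invariant under these permutations.

It follows that the conditional probabilities of the entries in the first $n$ columns, given $\mathcal H$, telescope. Their product is one over the number of arrays with histogram $\mathcal H$. The corresponding product under $Q$ is the $Q$-probability of the realized array, which is the same for all arrays with that histogram. Hence
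$$\mathbb E_P\sum_s\sum_{i\le n}D_{s,i}\le\mathbb E_P\ln\frac1{Q(\mathcal H)} .$$

Let $g(y)=\mathbb E_P\mathcal H(y)$. Under $Q$, the values of $Y_n$ are independent with law $g/S$, on at most $rn+1$ points. The method of types (Cover and Thomas 2006, Theorem 11.1.4) gives
$$Q(\mathcal H)\ge(S+1)^{-(rn+1)}\exp\{-S\,\mathrm{KL}(\mathcal H/S\,\|\,g/S)\}.$$
Also, $S\,\mathrm{KL}(\mathcal H/S\|g/S)\le\sum_y(\mathcal H(y)-g(y))^2/g(y)$. Each term has expectation at most one, since under $P$ the count $\mathcal H(y)$ is distributed as a sum of independent indicators. The total is at most $(rn+1)(1+\ln(S+1))\le rn\ell$.

Summation by parts then bounds the left side of (9) by $r\ell(1+\ln(2S+1))\le r\ell^2$. ∎

### A.3. Proof of Proposition 1

If $K<\ell^3$, the claim follows from $V^*\le K$. Otherwise, set $m_0=\lceil K/\ell^2\rceil$ and $\delta=\delta_{m_0}$. Then $\delta\le1$, and $\delta$ is within a constant factor of $\sqrt{\ell^3/K}$. Let $(\lambda,c)$ be optimal in (3), and let $\pi$ be a deterministic policy attaining (1). In this proof, $q_s$ denotes the quality of applicant $s$ after the random permutation.

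*Audits.* We follow $\pi$, reading its signals one at a time. All applicants are initially *active*. An active applicant is *audited* on reaching a high state. The applicant is *dropped* on reaching a low state, or an open state of depth $m_0$. At the end, the active applicants whom $\pi$ admits are audited and the others are dropped.

An audit at depth $m$ reads the next $m+1$ entries of the row and records $\xi_m$. Audited and dropped applicants cease to be active. None of this affects $\pi$, whose later screenings we read if they have not been read already. Finally, we read the rest of the table. Lemma 1 applies to this order.

Let $a_s$ indicate that $\pi$ admits $s$. For typical signals, (F1) and (F2) give
$$a_s(q_s-\lambda)\le\mathbf 1\{s\text{ audited}\}(q_s-\lambda-\delta)+3\delta a_s .$$
Here we use the fact that an applicant who is audited but not admitted reached a high state, so that $q_s-\lambda\ge\delta$. The entries read in an audit are new, so $Y'_m$ is conditionally unbiased for $q_s$. By (F1), there is no clipping when the signals are typical. Therefore
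$$V^*(q)\le\lambda K+3\delta K+\mathbb E_P\sum_{\text{audits}}(\xi-\delta)+O(1).\tag{10}$$

*A potential function.* Define an item-specific value function $v$ under $Q$. Set $v(x)=0$ in states where applicants are dropped, and $v(x)=\max\{0,\mathbb E_Q[\xi_m\mid x]\}$ in high states $x=(m,y)$. In the remaining states, set
$$v(x)=\max\{0,\ \mathbb E_Q[\xi_m\mid x],\ -c+\mathbb E_Q[v(x')\mid x]\},$$
where $x'$ is the next state and the last option is omitted if $m=T$. The value $v(0,0)$ is attained by a rule. By (F1), its scores are unclipped for typical signals, so
$$Sv(0,0)\le\max_\psi\big(H_\lambda(\psi)-cC(\psi)\big)+1.\tag{11}$$

Let $\theta=\delta/(36\ell)$ and $b_m=\theta(m+1)$. For $x$ of depth $m$, put
$$J(x)=b_m^{-1}\ln\big(1+b_mv(x)\big)\in[0,v(x)].$$
For $t\ge0$, the function $b^{-1}\ln(1+bt)$ is nonincreasing in $b$, and it is increasing and 1-Lipschitz in $t$. We also use the Donsker–Varadhan inequality
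$$\mathbb E_Pf\le b^{-1}\big(\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^{bf}\big),$$
applied conditionally on the entries already read.

If an active applicant $s$ is screened in state $x$ of depth $m$, then
$$\mathbb E_PJ(x')\le\frac{D_{s,m+1}+\ln(1+b_m\mathbb E_Qv(x'))}{b_m}\le J(x)+c+\frac{D_{s,m+1}}{\theta(m+1)}.$$

If $s$ is audited in state $x$, then $|b_m\xi_m|\le6\theta\ell/\delta\le1$. Using $e^t\le1+t+t^2$ for $|t|\le1$, we get
$$\mathbb E_Qe^{b_m\xi_m}\le1+b_mv(x)+36b_m^2\delta_m^2=1+b_m(v(x)+\delta).$$
The chain rule for divergences then gives
$$\mathbb E_P[\xi_m-\delta]\le J(x)+\mathbb E_P\sum_{i=m+1}^{2m+1}\frac{2D_{s,i}}{\theta i}.$$

Dropping an applicant discards a nonnegative value of $J$. We sum these inequalities over the process. There are at most $B$ screenings, so (9) yields
$$\mathbb E_P\sum_{\text{audits}}(\xi-\delta)\le Sv(0,0)+cB+2r\ell^2/\theta .$$
Together with (10), (11) and (3), this gives
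$$V^*(q)\le L(q)+3\delta K+72r\ell^3/\delta+O(1)=L(q)+O(\ell^{3/2}\sqrt K).\qquad∎$$

## B. Proofs for §5: Analysis of the Prior-Free Lagrangian Policy

The proof of Proposition 2 has four steps. Lemma 2 shows that the pilots are cheap and cover all affordable regular rules. Lemma 3 bounds the estimation errors. Lemma 4 shows that regular rules suffice. Lemma 5 combines these into a guarantee for the LP (7).

### B.1. Concentration

Let $\chi_s$ be independent, with $|\chi_s|\le b$ and $\sum_s\mathbb E\chi_s^2\le b^2\mu$. By Bernstein's inequality, with probability at least $1-2e^{-\ell/2}$,
$$\Big|\sum_s(\chi_s-\mathbb E\chi_s)\Big|\le b\big(\sqrt{\ell\mu}+\ell\big).\tag{12}$$

We analyze the procedure as if it had no time limit, and check at the end that it finishes in time. Given the earlier runs, the applicants in a run are independent. We apply (12) to the following sums:

- each $X(y)$ and $Z(y)$, with $\mu=\mu(y):=p_n\Phi_n(y)g_n(y)$, and with $b=1$ and $b=6\delta_{n^+}$ respectively;
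- the number accepted in each run, with $b=1$ and $\mu$ equal to its mean;
- the number of screenings in each run, with $b=2M+1$ and $b\mu$ equal to its mean.

Let $\mathcal E$ be the event that all these inequalities hold and that $0\le S^{-1}\sum_sq_s-\underline q\le2\eta\sqrt\ell$. There are at most $\ell$ trial prices and at most $\ell$ checkpoints. By Hoeffding's inequality and a union bound, $\mathbb P(\mathcal E^c)=O(1/S)$.

Let $\mathcal E_0\supseteq\mathcal E$ be the corresponding event for everything before the final run. Lemmas 2, 3 and 5 are stated on $\mathcal E_0$, for an arbitrary trial price $\lambda$.

### B.2. The Pilot Runs

From (12) we get $\mu\le2X+3\ell$ and $2X\le3\mu+3\ell$. Hence
$$\sqrt{\ell\mu}+\ell\le e\le4(\sqrt{\ell\mu}+\ell).$$
Since $\mathbb EZ=p_n\Phi_nh_n$, we have on $W_n$
$$\underline g_n\le g_n\le\bar g_n\le g_n+\frac{2e}{p_n\Phi_n},\qquad h_n-\frac{12\delta_{n^+}e}{p_n\Phi_n}\le\underline h_n\le h_n.\tag{13}$$

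**Lemma 2.** (i) *Every regular rule with $C(\psi)\le B$ is covered.* (ii) *Given the earlier runs, the expected number of screenings in each pilot run is $O(\ell^{3/2}\eta B)$.*

*Proof.* (i) We have $Sz(0,0)\le B$, so $z(0,0)\le\phi_0$. Suppose $z(n,\cdot)\le\phi_n$. An applicant who continues past $n^+$ has continued past $n$, so $z(n^+,y)\le\Phi_n(y)$. This and regularity give $z(n^+,y)=0$ for $y\notin W_n$.

Such an applicant is also screened at least $n^++1$ times, so $(n^++1)z(n^+,y)g_n(y)\le B$. Since $\underline g_n\le g_n$, (6) gives $z(n^+,\cdot)\le\phi_{n^+}$.

(ii) Let $y\in W_n$. If $\mu(y)\ge144\ell$, then $X-e\ge\mu-5(\sqrt{\ell\mu}+\ell)\ge\mu/2$. In this case $\underline g_n(y)\ge g_n(y)/2$, and $\phi_{n^+}(y)g_n(y)\le B/(n+1)$. Otherwise, by (4),
$$\phi_{n^+}(y)g_n(y)\le\frac{144\ell}{p_n}=\frac{144\ell^{3/2}\sqrt{n+1}}{\eta}\le\frac{144\ell^{3/2}B}{n+1}.$$

Summing over $y$, at rate one the expected number who continue past any checkpoint $n'$ is $O(\ell^{3/2}w_{n'}B/(n'+1))$. For $n'=0$ this is immediate. Each of them receives $O(n'+1)$ screenings before the next checkpoint or the end of the run. The expected cost of pilot $n$ is therefore $p_n\sum_{n'\le n}O(\ell^{3/2}w_{n'}B)=O(\ell^{3/2}\eta B)$, because the $w_{n'}$ grow geometrically. ∎

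For a rule $\psi$, let $U_m(\psi)=\sum_s\mathbb E_{q_s}\max\{\tau-m,0\}$ be the expected number of screenings beyond depth $m$.

**Lemma 3.** *Let $\psi$ be covered. Then $\underline H(\psi)\le H_\lambda(\psi)+1$ and $C(\psi)\le\bar C(\psi)+1$. If, in addition, $A(\psi)\le5K$ and $\psi$ never screens more than $m$ times, then*
$$H_\lambda(\psi)-\underline H(\psi)\le O(\ell^{5/2}\eta K),\tag{14}$$
$$\bar C(\psi)-C(\psi)\le\sum_{\text{checkpoints }n<m}O\Big(\ell(n+1)\sqrt{U_n(\psi)/\eta}+\ell^2(n+1)^2/\eta\Big).\tag{15}$$

*Proof.* The score $\xi_{n^+}$ is independent of the first $n^+$ signals. Thus
$$\sum_{y\in W_n}\alpha_n(y)h_n(y)=\sum_s\mathbb E_{q_s}\big[a\,\mathbf 1\{n<\tau\le n^+,\ Y_{n^+}\in W_n\}\,\xi_{n^+}\big].$$
Suppose $\tau>n$ and the signals are typical. By (F1) and coverage, almost surely $Y_{n^+}\in W_n$ and the score is unclipped. So if we replace $\underline q$, $\underline h_n$ and $\bar g_n$ by the quantities they estimate, then $\underline H$ and $\bar C$ become $H_\lambda$ and $C$, each within an error of $1$. In the case of $C$ the result is at most $C$, since we only omit nonnegative terms. The first two claims now follow from (13).

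For any function $\alpha$ with $0\le\alpha\le\Phi_n$, the Cauchy–Schwarz inequality gives
$$\sum_{y\in W_n}\frac{\alpha e}{p_n\Phi_n}\le4\sum_{y\in W_n}\Big(\sqrt{\frac{\ell\alpha g_n}{p_n}}+\frac\ell{p_n}\Big)=O\Big(w_n\sqrt{\frac{\ell\sum_y\alpha g_n}{\eta}}+\frac{\ell w_n^2}{\eta}\Big).\tag{16}$$

First take $\alpha=\alpha_n$, so that $\sum_y\alpha g_n\le5K$. By (13), we must multiply (16) by $12\delta_{n^+}\le12\ell/w_n$. The error at checkpoint $n$ is therefore
$$O\big(\ell^{3/2}\sqrt{K/\eta}+\ell^{5/2}\sqrt{n+1}/\eta\big).$$
We sum over checkpoints, using $\sum_n\sqrt{n+1}=O(1/\eta)$ and (4). Adding the error from $\underline q$, which is at most $10K\eta\sqrt\ell$, gives (14).

For (15), take $\alpha=\gamma_n/(n+1)$, so that $\sum_y\alpha g_n\le U_n/(n+1)$. Multiply (16) by $2(n+1)$, and note that $\gamma_n=0$ for $n\ge m$. ∎

### B.3. The Linear Program

**Lemma 4.** *For every $\lambda\in[0,1]$ there is a regular rule $\psi^0$ with $C(\psi^0)\le B$, $A(\psi^0)\le5K$ and*
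$$H_\lambda(\psi^0)\ge L(q)-\lambda K-O(\sqrt\ell\,\eta K).$$

*Proof.* Let $\psi^*$ attain the maximum in (3), so that $H_\lambda(\psi^*)\ge L(q)-\lambda K$. The rule $\psi^0$ follows $\psi^*$, but stops the first time $\psi^*$ would screen in a state that is not open or has depth $M$.

If this state is not high, $\psi^0$ rejects. If it is high, $\psi^0$ accepts with probability $\min\{1,5p\}$. Here $p$ is the conditional probability that $\psi^*$ would go on to accept, given an interruption in this state, for an applicant drawn uniformly from the pool. The bounds on $C$ and $A$ are immediate.

We compare the values of $H_\lambda$, up to the $O(1)$ contribution of atypical signals.

- In a low state, rejection loses nothing, by (F2).
- In a high state of depth $m$, we have $\delta_m\le q_s-\lambda\le5\delta_m$. If $5p\ge1$, accepting surely is at least as good as following $\psi^*$. If $5p<1$, then $\psi^0$ earns at least $5p\delta_m$, while $\psi^*$ earns at most this amount.
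- In open states of depth $M$, the total loss is at most $3\delta_MK$, by (F1). It is also at most $B/(M+1)$, which bounds the expected number of applicants whom $\psi^*$ screens more than $M$ times.

By the choice of $M$, either $\delta_M\le\eta\sqrt{2\ell}$ or $B/(M+1)\le2\eta^{-2}\le2\eta K$. ∎

The error (15) can be large relative to $B$. The next proof shows that it is small once multiplied by the price of screening.

**Lemma 5.** *The solution of (7) satisfies $C(\psi_\lambda)\le B+1$ and*
$$H_\lambda(\psi_\lambda)\ge L(q)-\lambda K-O(\ell^{7/2}\eta K).$$

*Proof.* The first claim follows from Lemma 3. Let $c\ge0$ be an optimal multiplier for the constraint $\bar C\le B$ in (7). Then
$$\underline H(\psi_\lambda)\ge\underline H(\psi)+c\big(B-\bar C(\psi)\big)\quad\text{for every covered }\psi.\tag{17}$$
We will apply this to a truncation of $\psi^0$.

Write $U_m=U_m(\psi^0)$. Let $I_m=U_m-U_{m+1}$ be the expected number of applicants whom $\psi^0$ screens more than $m$ times. Rejecting them at depth $m$ saves $U_m$ screenings. By (F1), it lowers $H_\lambda$ by at most $3\delta_m\min\{5K,I_m\}+1$. Let $m^*$ be the first $m$ for which
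$$cU_m+1\ge3\delta_m\min\{5K,I_m\}.$$
It exists because $I_M=0$. Let $\psi^1$ be $\psi^0$ truncated in this way at depth $m^*$. It is covered, by Lemma 2. Since $C(\psi^0)\le B$,
$$H_\lambda(\psi^1)+c\big(B-C(\psi^1)\big)\ge H_\lambda(\psi^0)-2.\tag{18}$$

For $m<m^*$, the definition of $m^*$ gives
$$cU_m\le15K\delta_m,\qquad cU_m\le3\delta_mI_m,\qquad U_m\ge I_m\ge\frac1{3\sqrt\ell}.\tag{19}$$
We claim that every checkpoint $n<m^*$ satisfies
$$c(n+1)^{3/2}=O(\ell^{3/2}),\qquad c^2(n+1)^2U_n=O(K\ell).\tag{20}$$

For $n=0$, (19) gives $c\le3\sqrt\ell$ and $cU_0\le15K\sqrt\ell$, and the claim follows.

For $n\ge1$, let $n'=(n-1)/2$ be the previous checkpoint, and put $\omega=c(n'+1)/(3\delta_{n'})$. Then $c(n+1)^{3/2}=O(\sqrt\ell\,\omega)$. The second inequality in (19) gives $U_{m+1}\le U_me^{-c/(3\delta_m)}$, so
$$U_n\le U_{n'}e^{-\omega}.$$
Since $U_{n'}\le SM\le S^2$ and $U_n\ge1/(3\sqrt\ell)$, we have $\omega=O(\ell)$. This proves the first part of (20). For the second,
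$$c^2(n+1)^2U_n\le15K\delta_{n'}\,c(n+1)^2e^{-\omega}=O(K\ell\,\omega e^{-\omega})=O(K\ell).$$

Because $U_n(\psi^1)\le U_n$, (15), (20) and (4) give
$$c\big(\bar C(\psi^1)-C(\psi^1)\big)\le\sum_nO\big(\ell^{3/2}\sqrt{K/\eta}+\ell^{7/2}\sqrt{n+1}/\eta\big)=O(\ell^{7/2}\eta K).$$
Now put $\psi=\psi^1$ in (17), and use this bound together with (14), (18) and Lemma 4. The result follows from $H_\lambda(\psi_\lambda)\ge\underline H(\psi_\lambda)-1$. ∎

### B.4. Proof of Proposition 2

*The mixed rule.* We work on $\mathcal E_0$. By (12) and (4),
$$|\hat A_\lambda-A(\psi_\lambda)|\le\sqrt{\ell A(\psi_\lambda)/\eta}+\ell/\eta\le\eta A(\psi_\lambda)+2\ell\eta K.\tag{21}$$
The rule $\psi_1$ that rejects everyone also satisfies (21). It satisfies the conclusions of Lemma 5 because $L(q)\le K$.

If $\tilde\psi=\psi_0$, then $A(\tilde\psi)\le K+O(\ell\eta K)$, and Lemma 5 bounds $R(\tilde\psi)=H_0(\psi_0)$ directly. Otherwise, averaging (21) gives $|A(\tilde\psi)-K|=O(\ell\eta K)$. Averaging Lemma 5 gives
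$$R(\tilde\psi)\ge L(q)-\lambda^+K+\lambda^-A(\tilde\psi)-O(\ell^{7/2}\eta K).$$
In both cases,
$$R(\tilde\psi)\ge L(q)-O(\ell^{7/2}\eta K),\qquad A(\tilde\psi)\le K+O(\ell\eta K),\qquad C(\tilde\psi)\le B+1.\tag{22}$$

*Feasibility.* Now work on $\mathcal E$. Every run has expected cost $O(B)$, and $2M+1\le2\eta^2B$. By (12), each run exceeds its expected cost by at most $O(\ell\eta B)$.

Within a run, all $N$ slots are busy until the last applicant starts. As in Graham (1966), a run with $k$ screenings therefore takes at most $k/N+2M+1\le k/N+2\eta T$ periods. There are $O(\ell^2)$ preliminary runs. By Lemma 2 and (22), the whole procedure takes at most
$$(1-\varepsilon)T+O(\ell^{7/2}\eta T)$$
periods. By (12) and (22), the final run accepts at most $(1-\varepsilon)K+O(\ell\eta K)$ applicants. The implied constants here do not depend on $\beta$. For sufficiently large $\beta$, both limits are therefore respected on $\mathcal E$.

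*Reward.* Given the earlier runs, those accepted in the final run have expected total quality $(1-\varepsilon)R(\tilde\psi)$. The event $\mathcal E^c$ costs at most $O(S\,\mathbb P(\mathcal E^c))=O(1)$. By (22) and $L(q)\le K$,
$$V^{\hat\pi}(q)\ge L(q)-\varepsilon K-O(\ell^{7/2}\eta K).\qquad∎$$

## C. Proofs for §6: Limits on Prior-Free Policies

Here $r=1$, and the qualities are drawn independently from a prior. By (2), it suffices to find two priors such that every policy falls short of the Bayes-optimal value, by the stated amount, under one of them.

We write a state as $x=(i,j)$, for $i$ successes and $j$ failures, and let $\mu(x)$ be its posterior mean. For $\lambda\ge\mu(0,0)$, define the gain from one screening by
$$\Gamma(x)=\mathbb E\big[\max\{\mu(x')-\lambda,0\}\mid x\big]-\max\{\mu(x)-\lambda,0\}.$$
Given the final states $x_s$, the expected reward is at most $\lambda K+\sum_s\max\{\mu(x_s)-\lambda,0\}$. Telescoping, every policy satisfies
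$$\mathbb E[V^\pi(q)]\le\lambda K+\mathbb E\sum_{\text{screenings}}\Gamma(x),\tag{23}$$
where $x$ is the state in which the screening is made.

### C.1. Proof of Theorem 2(i)

*A prior with three ties.* Let $\nu=2-\sqrt3$, so that $\nu^2-4\nu+1=0$. Under the prior $G_0$, an applicant's quality has the beta$(\nu,1-\nu)$ distribution with probability $(1+\nu)/(6\nu)\approx0.79$, and is zero otherwise. Take $\lambda=1/2$ and $c=\nu(1+\nu)/12$.

We have $\mu(i,j)=(\nu+i)/(i+j+1)$ for $i\ge1$, and $\mu(0,j)\le\nu$. So $\mu(i,j)>1/2$ if $i>j$, and $\mu(i,j)<1/2$ otherwise. The nonzero gains are $\Gamma(0,0)=c$ and
$$\Gamma(j,j)=\frac{\nu(\nu+j)}{(2j+1)(2j+2)}\quad(j\ge1),\qquad\Gamma(j+1,j)=\frac{(1-2\nu)(j+1-\nu)}{2(2j+2)(2j+3)}\quad(j\ge0).$$
Both sequences are strictly decreasing. Both start at $c$, since $(1-2\nu)(1-\nu)=\nu(1+\nu)$. Thus $\Gamma=c$ in the three *tied* states $(0,0)$, $(1,0)$ and $(1,1)$. There is a constant $\kappa>0$ with $\Gamma\le c-2\kappa$ in every other state.

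*Two nearby priors.* Let $P_4$ be the monic polynomial of degree four that is orthogonal under $G_0$ to all polynomials of lower degree. For small $\zeta>0$, let $dG_\pm=(1\mp\zeta P_4)\,dG_0$.

The first three moments are unchanged. So are $\Gamma(0,0)$, $\Gamma(1,0)$ and the success probabilities $\mu_0,\mu_1,\mu_2$ in the three tied states, taken in the order above.

In every state, the posterior density changes by a factor $1+O(\zeta)$, uniformly. For small $\zeta$, the signs of $\mu-1/2$ at depths up to three are therefore unchanged, and $\Gamma\le c-\kappa$ outside the tied states. Finally,
$$\Gamma(1,1)=\frac{\int t^2(1-t)(t-\tfrac12)\,dG_\pm(t)}{\int t(1-t)\,dG_\pm(t)}=c\pm b\zeta,\qquad\text{where } b=\frac{\int P_4^2\,dG_0}{\int t(1-t)\,dG_0}>0.$$

Fix a policy $\pi$. Let $F$ count its screenings in state $(1,1)$, and let $W$ count its screenings outside the tied states. By (23),
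$$\mathbb E_\pm[V^\pi(q)]\le K/2+cT\pm b\zeta\,\mathbb E_\pm F-\kappa\,\mathbb E_\pm W.\tag{24}$$

*Policies that know the prior.* Consider rules that screen only in tied states and accept exactly when they stop with $i>j$. Let $f=(f_0,f_1,f_2)$ be the expected numbers of screenings per applicant in the three tied states. Any nonnegative $f$ with
$$f_0\le1,\qquad f_1\le\mu_0f_0,\qquad f_2\le(1-\mu_1)f_1$$
is attainable. The acceptance probability is $\mu_0f_0-(1-\mu_1)f_1+\mu_2f_2$.

Fix a positive $f$ with sum one that satisfies these inequalities strictly, and let $\rho\in(0,1)$ be its acceptance probability. The vectors $(1,1)$ and $(\mu_0,\mu_1-1)$ are linearly independent. We can therefore vary $f_2$ slightly while adjusting $(f_0,f_1)$ to keep both the sum and the acceptance probability fixed. This gives attainable vectors $f^\pm$, independent of $\zeta$, with $d=f_2^+-f_2^->0$.

Under $G_\pm$, the rule $f^\pm$ earns $\rho/2+c\pm b\zeta f_2^\pm$ per applicant. Run it on the $S=T$ applicants at rate $1-T^{-2/5}$. By Hoeffding's inequality, it respects both limits except with probability $\exp(-\Omega(T^{1/5}))$. By (2),
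$$\mathbb E_\pm[V^*(q)]\ge K/2+cT\pm b\zeta f_2^\pm T-O(T^{3/5}).\tag{25}$$

*The cost of telling the priors apart.* A signal in a tied state has the same conditional law under both priors. In any other state, the probabilities of success and of failure differ by factors $1+O(\zeta)$, so the divergence is $O(\zeta^2)$. The divergence between the two laws of the history is thus $O(\zeta^2\,\mathbb E_+W)$. Since $0\le F\le T$, Pinsker's inequality gives
$$\mathbb E_+F-\mathbb E_-F\le O\big(T\zeta\sqrt{\mathbb E_+W}\big).$$

Subtract (24) from (25) and add over the two priors. Minimizing over $\mathbb E_+W$, we obtain
$$\begin{aligned}2\sup_q\big[V^*(q)-V^\pi(q)\big]&\ge bd\zeta T-O\big(T\zeta^2\sqrt{\mathbb E_+W}\big)+\kappa\,\mathbb E_+W-O(T^{3/5})\\&\ge bd\zeta T-O(T^2\zeta^4)-O(T^{3/5}).\end{aligned}$$
Take $\zeta$ to be a small constant times $T^{-1/3}$. The right side is then $\Omega(T^{2/3})=\Omega(K^{2/3})$. ∎

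### C.2. Proof of Theorem 2(ii)

Consider the priors beta$(1,1)$ and beta$(2,2)$. Under both, $\mu(0,0)=\mu(1,1)=1/2$. The posterior mean $p=\mu(1,0)$ is $2/3$ under the first and $3/5$ under the second.

Let $\bar F$ be the expected number of screenings that a policy makes in state $(1,0)$. These screenings are chosen after the first period, whose signals are fair coin flips under both priors. So $\bar F$ is the same under both.

For $\lambda\in[1/2,p]$, the gains are
$$\Gamma(0,0)=(p-\lambda)/2,\qquad\Gamma(1,0)=(1-p)(\lambda-1/2),\qquad\Gamma(0,1)=0.$$
Applying (23) with $\lambda=1/2$ and with $\lambda=p$ gives
$$\mathbb E[V^\pi(q)]\le\frac K2+\Big(p-\frac12\Big)\min\Big\{N-\frac{\bar F}2,\ K+(1-p)\bar F\Big\}.\tag{26}$$
The right side has its unique maximum at $F_p=N/(6-4p)$, and it falls linearly on each side.

A policy that knows $p$ attains this maximum up to $O(\sqrt N)$. It screens $N$ applicants in the first period. In the second, it rescreens $\lfloor F_p\rfloor$ of those with a success (or all of them, if there are fewer) and uses the remaining capacity on new applicants. The number who finish with posterior mean at least $p$ then differs from $K$ by $O(\sqrt N)$ in expectation, and all others have posterior mean at most $1/2$. Admitting the best $K$ thus attains (23) with $\lambda=1/2$, up to $O(\sqrt N)$.

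The two maximizers are $3N/10$ and $5N/18$. Any $\bar F$ is at least $N/90$ away from one of them. By (26), every policy loses $\Omega(N)=\Omega(K)$ under one of the two priors. ∎
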